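# Universal Cutoff for k-DPP Monte-Carlo Sampling on Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the asymptotically exact mixing time of the exchange chains that sample a k-DPP on $n$ items. Convergence takes place abruptly after $k\log\min\{k,\sqrt n\}$ steps, as it does for uniform sampling. For the Gibbs sampler with $1\ll k\le\sqrt n$, this holds from the worst starting point for every positive definite kernel. When $k\ll n/\log n$ and most inclusion probabilities are much larger than $n^{-1/2}$, it holds from typical starting points, with a Gaussian limit profile that is the same for all kernels and all matroids. For well-conditioned kernels, the cutoff extends to the worst starting point. We deduce the exact mixing time of the Metropolis chain for the Laplacian pseudo-inverse on Erdős–Rényi graphs and on vertex-transitive expanders.

*AMS (2000) subject classification.* Primary 60J10; Secondary 05C50, 60G55.

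*Keywords and phrases.* Determinantal point process, Laplacian kernel, Metropolis-Hastings, Bases-exchange walk, Mixing time, Cutoff

## 1 Introduction

A k-DPP (Kulesza and Taskar, 2011) selects $k$ items out of $n$ with probability proportional to a principal minor of a kernel $L$, and so favours diverse selections. On large ground sets it is sampled by Markov chains that exchange one item at a time (Kang, 2013). Anari et al. (2016) proved rapid mixing for the Metropolis version. Wehbe and Wicker (2021) took for $L$ the pseudo-inverse of the normalized Laplacian of a graph and asked how long this chain must be run. Under a spectral condition, their bound is of order $k^2n\log n$.

Better upper bounds come from entropy methods (Cryan et al., 2021; Hermon and Salez, 2023). For the Gibbs version, also called the bases-exchange walk, Cryan et al. (2021) obtain about $k\log\log(1/\mu(X))$ steps, where $\mu(X)$ is the probability of the starting set. Anari et al. (2021) obtain $O(k\log k)$ steps from any start.

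Exact answers are known when the target is uniform. The chain is then the Bernoulli–Laplace urn. Its distance to equilibrium falls abruptly from 1 to 0, a phenomenon called *cutoff* (Diaconis and Shahshahani, 1987). For $k\ll n$ this happens after $k\log\min\{k,\sqrt n\}$ steps (Lacoin and Leblond, 2011), and the limit profile is known (Olesker-Taylor and Schmid, 2024). Hermon et al. (2026) prove a universal cutoff theorem for exclusion processes, whose target is again uniform.

We show that the Bernoulli–Laplace answer survives repulsion.

1. For every kernel and every start, the Gibbs sampler mixes within $k\log k+O(k\log\log k)$ steps. For $1\ll k\le\sqrt n$ this gives cutoff on every connected graph (Theorem 1). The new point here is to have the leading constant 1 with no condition on $\mu(X)$.
2. For larger $k$ the bound $k\log k$ is no longer sharp. From a typical start, cutoff occurs at $\frac12k\log n$ steps, with a profile that does not depend on the kernel (Theorem 2). This is the main result. It requires neither symmetry nor weak interaction, and it covers the bases-exchange walk on matroids.
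3. For well-conditioned kernels, $(\frac12+o(1))k\log n$ steps suffice from every start (Theorem 3). This yields the exact mixing time of the chain of Wehbe and Wicker (2021) on the random graph model of their experiments (Corollary 1).

As far as we know, the second and third results are the first of their kind for a general class of non-uniform targets. The second matches an upper bound on the trace of the heat kernel with an explicit approximation of that kernel. It is in the spirit of the second moment method of Robinson and Wormald (1994) and of the profile computation of Teyssier (2020). The third differentiates a Fisher information along the semigroup, following Bakry and Émery (1985) and Caputo et al. (2009).

Section 2 collects the known facts that we use, and Section 3 describes the samplers. The theorems are stated and proved in Section 4. Section 5 discusses their scope.

## 2 Background

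### 2.1. Determinantal Point Processes

Let $V$ have $n$ elements and let $2\le k<n$. We write $S+x$ and $S-x$ for the addition and removal of an element. The k-DPP with positive semidefinite kernel $L$ is the law $\mu(X)\propto\det L_X$ on the $k$-subsets of $V$. When $L_T$ is invertible, put

$$G_T=L-L_{V,T}L_T^{-1}L_{T,V},\qquad w_T(y)=G_T(y,y)=\frac{\det L_{T+y}}{\det L_T}\quad(y\notin T).$$

Then $0\preceq G_T\preceq L$ and

$$w_{T+y}(v)=w_T(v)-G_T(v,y)^2/w_T(y).\tag{2.1}$$

For any law $\mu$ on $k$-sets, let $m(A)=\mu(A\subseteq X)$ and $p_v=m(\{v\})$. For $|S|=k-1$, let $\mu_S(y)=\mu(S+y)/m(S)$. Note that $\sum_vp_v=\sum_Sm(S)=k$.

We call $\mu$ *log-concave* if its generating polynomial $\mathbb E\prod_{v\in X}z_v$ and all nonzero partial derivatives of it are log-concave on the positive orthant. The uniform law on the bases of a matroid is an example (Anari et al., 2019). So is every *strongly Rayleigh* law, that is, one whose generating polynomial is real stable. Every k-DPP is strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016). Both classes are closed under conditioning on $A\subseteq X$.

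**Lemma 1.** *Let $\mu$ be log-concave.*

*(a) For $z\ge0$, we have $\mathbb E\prod_{v\in X}z_v\le\exp\sum_vp_v(z_v-1)$. The covariance matrix of the indicators $\mathbf 1_{v\in X}$ is at most $\operatorname{diag}(p_v)$.*

*(b) (Cryan et al., 2021) For $h\ge0$, we have $\operatorname{Ent}_\mu h\le\sum_Sm(S)\operatorname{Ent}_{\mu_S}h(S+\cdot)$, where $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.*

*(c) (Borcea et al., 2009) If $\mu$ is strongly Rayleigh, $A\subseteq B$, $m(B)>0$ and $x\notin B$, then $m(B+x)/m(B)\le m(A+x)/m(A)$.*

Part (a) consists of the first and second order conditions for log-concavity at $z=(1,\dots,1)$.

### 2.2. About the Graph Laplacian

Let $\mathcal L=I-D^{-1/2}AD^{-1/2}$ be the normalized Laplacian of a connected graph on $V$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$, and $\mathcal L^\dagger$ denotes its pseudo-inverse. The volume of a set is the sum of its degrees.

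**Lemma 2.** *We have $\|\mathcal L^\dagger\|=1/\lambda_2$, and for every $Y\subset V$,*

$$(\mathcal L^\dagger)_Y\succeq\frac12\Big(1-\frac{\operatorname{vol}Y}{\operatorname{vol}V}\Big)I.$$

*Proof.* The null space of $\mathcal L$ is spanned by the unit vector $f_v=\sqrt{d_v/\operatorname{vol}V}$. Since $\lambda_n\le2$, we have $\mathcal L^\dagger\succeq\frac12(I-ff^\top)$. Restricting this inequality to $Y$ gives the claim. ∎

In particular, all proper principal minors of $\mathcal L^\dagger$ are positive.

## 3 Sampling via k-DPP

Both samplers run on the support of $\mu$, and we refer to the elements of the current set as particles.

**Algorithm 1** One exchange step.

```
Require: current set X
  Choose x in X uniformly and set S = X - x
  Gibbs:       draw y from mu_S and return S + y
  Metropolis:  draw y outside X uniformly
               return S + y with probability min{1, w_S(y)/w_S(x)}
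               otherwise return X
```

Let $Q_S(x,y)$ be the probability that $x$ is replaced by $y$. This kernel is reversible for $\mu_S$. We work in continuous time, updating each particle at rate 1, so the generator is

$$\mathcal Gf(X)=\sum_{x\in X}\sum_{y\notin X}Q_{X-x}(x,y)\,[f(X-x+y)-f(X)].$$

Write $P_t=e^{t\mathcal G}$ and $\mathcal E(f)=-\langle f,\mathcal Gf\rangle_\mu$. One unit of time corresponds to $k$ steps of Algorithm 1. It corresponds to $2k$ steps of the lazy Metropolis chain of Wehbe and Wicker (2021), which skips each step with probability $\frac12$.

Let $\ell=\max_vL_{vv}$, and let $s_1\ge\dots\ge s_n$ be the eigenvalues of $L$. Define

$$\alpha=1\ \ \text{(Gibbs)},\qquad \alpha=\frac{s_k+\dots+s_n}{n\ell}\ \ \text{(Metropolis)},\qquad \eta=\frac kn+1-\alpha .$$

Statements about the Metropolis sampler always refer to a k-DPP. Unless specified otherwise, those about the Gibbs sampler allow any log-concave law.

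**Lemma 3.** *We have $Q_S(x,y)\ge\alpha\mu_S(y)$ for $y\ne x$. Moreover,*

$$\operatorname{tr}P_t\le(1+e^{-\alpha t})^n,\qquad \mathrm{KL}(\nu P_t\,\|\,\mu)\le e^{-\alpha t}\,\mathrm{KL}(\nu\,\|\,\mu).$$

*Proof.* Consider the Metropolis sampler. If $|T|<k$, then $L-G_T\preceq L$ has rank less than $k$, so

$$\sum_{y\notin T}w_T(y)\ge s_k+\dots+s_n=\alpha n\ell.\tag{3.1}$$

Hence $Q_S(x,y)\ge w_S(y)/(n\ell)\ge\alpha\mu_S(y)$.

For the Gibbs sampler and $0\le j\le k$, the operator $-\mathcal G$ has at most $\binom nj$ eigenvalues smaller than $j+1$ (Kaufman and Oppenheim, 2020; Anari et al., 2019, Theorem 3.3). Therefore $\operatorname{tr}P_t\le\sum_j\binom nje^{-jt}$. By the min-max principle, the Metropolis eigenvalues are at least $\alpha$ times the Gibbs eigenvalues.

Finally, the entropy dissipation at a density $h$ is at least $\alpha\sum_Sm(S)\operatorname{Cov}_{\mu_S}(h,\log h)$. By Jensen's inequality and Lemma 1(b), this is at least $\alpha\operatorname{Ent}_\mu h$. ∎

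## 4 Mixing Time

**Definition 1.** *Put $d_X(t)=\|P_t(X,\cdot)-\mu\|_{TV}$ and $d(t)=\max_Xd_X(t)$. A sequence of chains has cutoff at $t_*$ if $d(ct_*)\to1$ for every $c<1$ and $d(ct_*)\to0$ for every $c>1$. It has cutoff from typical starts if the same limits hold in probability for $d_X$, with $X\sim\mu$.*

The second notion describes how long a running chain takes to deliver a new independent sample.

### 4.1. Convergence Theorem for an Arbitrary Kernel

Anari et al. (2021) remove the dependence on the start by waiting until every particle has been updated and only then contracting entropy. We run the two phases simultaneously, which gives the sharp constant.

**Theorem 1.** *For every strongly Rayleigh law, the Gibbs sampler satisfies*

$$d(t)\le ke^{-t}+\sqrt{\tfrac12(k\log k)\,te^{-t}}.\tag{4.1}$$

*For both samplers and every state $X$,*

$$d_X(t)\ge1-\frac{4+2\sum_{v\in X}p_v}{ke^{-t}}.\tag{4.2}$$

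*In particular, suppose that $k\to\infty$, that $n\ge k^{2-o(1)}$, and that all $k\times k$ principal minors of $L$ are positive. Then the Gibbs sampler has cutoff at $\log k$.*

*Proof.* Condition on the times $\tau_1,\dots,\tau_k$ at which the initial particles are first updated. Let $U$ be the set of particles not yet updated, and let $\nu$ be the law of the set $Y$ of the others. Let $\mu^U$ be the law of $X\setminus U$ under $\mu(\cdot\mid U\subseteq X)$. We follow $H=\mathrm{KL}(\nu\,\|\,\mu^U)$, which starts at 0.

Between the times $\tau_i$, the set $Y$ follows the Gibbs sampler of $\mu^U$. By Lemma 3, $H$ decays at rate at least 1.

Suppose now that $x\in U$ is updated, and put $U'=U-x$. The update adds to $Y$ a point drawn from $\mu_{U'\cup Y}$. This operation maps $\bar\mu$ to $\mu^{U'}$, where $\bar\mu$ is obtained from $\mu^{U'}$ by deleting a uniformly chosen point. By Lemma 1(c),

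$$\frac{\mu^U(Y)}{\bar\mu(Y)}=(|Y|+1)\,\frac{m(U'\cup Y+x)/m(U'\cup Y)}{m(U'+x)/m(U')}\le k .$$

By data processing, the new value of $H$ is at most $\mathrm{KL}(\nu\,\|\,\bar\mu)\le H+\log k$.

Thus $H(t)\le\log k\sum_ie^{-(t-\tau_i)}\mathbf 1_{\tau_i\le t}$. The right side has expectation $(k\log k)te^{-t}$. Also, $U$ is empty at time $t$ except with probability at most $ke^{-t}$. The inequalities of Pinsker and Jensen give Eq. (4.1).

For Eq. (4.2), consider the event that the current set shares at least $ke^{-t}/2$ points with $X$. The number of particles not yet updated is binomial with mean $ke^{-t}$. By Chebyshev's inequality, the event therefore fails for the chain with probability at most $4/(ke^{-t})$. By Markov's inequality, its probability under $\mu$ is at most $2\sum_{v\in X}p_v/(ke^{-t})$.

For the last statement, start from the $k$ items with the smallest $p_v$. They satisfy $\sum_{v\in X}p_v\le k^2/n$. ∎

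### 4.2. The Limit Profile

In this subsection $n\to\infty$, and we assume that

$$\eta\log n\to0,\qquad \sqrt n\,\min_{v\in W}p_v\to\infty\quad\text{for some }W\subseteq V\text{ with }|W|/n\to1.\tag{4.3}$$

For the Gibbs sampler with equal inclusion probabilities, this says that $\sqrt n\ll k\ll n/\log n$.

Since $\sum_vp_v=o(n)$, we may remove $o(n)$ further items from $W$ and assume that $\max_Wp_v\to0$. For $v\in W$ and $0<\rho<1$, define

$$\xi_v(X)=\frac{\mathbf 1_{v\in X}-p_v}{\sqrt{p_v}},\qquad K_\rho(X,Y)=\prod_{v\in W}\big(1+\rho\,\xi_v(X)\xi_v(Y)\big).$$

All the factors are positive. The function $K_\rho$ depends on $\mu$ only through the $p_v$. Nevertheless it approximates the heat kernel $h_t(X,Y)=P_t(X,Y)/\mu(Y)$.

**Lemma 4.** *Fix $b>0$ and let $e^{-t}=\rho=b/\sqrt n$. Under Eq. (4.3), $h_t-K_\rho\to0$ in $L^2(\mu\otimes\mu)$.*

*Proof.* We show that $\|h_t\|^2$ and $\|K_\rho\|^2$ are at most $e^{b^2}+o(1)$, and that $\langle h_t,K_\rho\rangle\ge e^{b^2}-o(1)$.

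*Step 1.* By reversibility and Lemma 3, $\|h_t\|^2=\operatorname{tr}P_{2t}\le\exp(ne^{-2\alpha t})$. The bound tends to $e^{b^2}$, because $(1-\alpha)t\to0$.

*Step 2.* Fix $X$ and put $c_v=\rho\sqrt{p_v}\,\xi_v(X)$, so that $|c_v|\le\rho$. The factor of $K_\rho$ at $v$ equals $1-c_v$ if $v\notin Y$, and $1-c_v+c_v/p_v$ if $v\in Y$. Lemma 1(a) gives, uniformly in $X$,

$$\log\mathbb E_YK_\rho^2\le\sum_{v\in W}\Big[2\log(1-c_v)+\frac{2c_v}{1-c_v}+\frac{c_v^2}{p_v(1-c_v)^2}\Big]\le(1+o(1))\,\rho^2\sum_{v\in W}\xi_v(X)^2.\tag{4.4}$$

Here we used that the first two terms in the bracket add up to $O(c_v^2)=o(c_v^2/p_v)$.

Now $\xi_v^2\le p_v+\mathbf 1_{v\in X}/p_v$, and $\rho^2/p_v\to0$ uniformly on $W$. A second application of Lemma 1(a) gives

$$\|K_\rho\|^2\le\exp\big((1+o(1))\rho^2(k+n)\big)=e^{b^2}+o(1).$$

*Step 3.* For $A\subseteq W$, put $\xi_A=\prod_{v\in A}\xi_v$. Then $K_\rho=\sum_A\rho^{|A|}\xi_A\otimes\xi_A$, and so

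$$\langle h_t,K_\rho\rangle=\sum_A\rho^{|A|}\langle\xi_A,P_t\xi_A\rangle .$$

The functions $\xi_A$ need not be orthogonal, nor eigenfunctions. We use only the tangent line inequality $e^{-t\lambda}\ge e^{-tj}(1-t(\lambda-j))$, with $j=|A|$, and the spectral theorem. With $\sigma=\rho^2$ and $M=\mathbb EK_\sigma(X,X)$, they give

$$\langle h_t,K_\rho\rangle\ge M-t\sum_A\sigma^{|A|}\big(\mathcal E(\xi_A)-|A|\,\|\xi_A\|^2\big).\tag{4.5}$$

Put $\theta_v=\sigma\xi_v(X)^2/(1+\sigma\xi_v(X)^2)$ for $v\in W$, and $\theta_v=0$ otherwise. Then

$$\sum_A\sigma^{|A|}|A|\,\|\xi_A\|^2=\mathbb E\Big[K_\sigma(X,X)\sum_v\theta_v\Big],$$

$$\sum_A\sigma^{|A|}\mathcal E(\xi_A)=\mathbb E\sum_{x\in X,\,y\notin X}Q_{X-x}(x,y)\big[K_\sigma(X,X)-K_\sigma(X,X-x+y)\big].$$

Passing from $K_\sigma(X,X)$ to $K_\sigma(X,X-x+y)$ changes only the factors at $x$ and $y$, when these belong to $W$. They are multiplied respectively by

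$$\frac{1-\sigma(1-p_x)}{1+\sigma\xi_x(X)^2}\ge1-\theta_x-\sigma\qquad\text{and}\qquad\frac{1-\sigma(1-p_y)}{1+\sigma p_y}\ge1-\sigma .$$

Both multipliers lie in $[0,1]$, so the bracket is at most $(\theta_x+2\sigma)K_\sigma(X,X)$. Since $\sum_yQ_{X-x}(x,y)\le1$, the sum in Eq. (4.5) is at most $2k\sigma M$. Hence $\langle h_t,K_\rho\rangle\ge(1-2k\sigma t)M$, and $k\sigma t\to0$ by Eq. (4.3).

Finally, Jensen's inequality gives

$$\log M\ge\sum_{v\in W}p_v\log\Big(1+\frac{\sigma(1-p_v)^2}{p_v}\Big)=b^2-o(1).\qquad∎$$

**Theorem 2.** *Assume Eq. (4.3), fix $s\in\mathbb R$, and draw the starting point $X$ from $\mu$. Then*

$$d_X\big(\tfrac12\log n+s\big)\longrightarrow2\Phi\big(\tfrac12e^{-s}\big)-1\quad\text{in probability},$$

*where $\Phi$ is the standard normal distribution function. In particular, there is cutoff from typical starts at $\frac12\log n$.*

*Proof.* Let $Y\sim\mu$ be independent of $X$, and put $\zeta_v=\xi_v(X)\xi_v(Y)$. All sums below run over $W$. By Lemma 1(a), the covariance matrix of $(\xi_v)$ is at most $I$. Consequently,

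$$\mathbb E\Big(\sum c_v\xi_v\Big)^2\le\sum c_v^2\quad\text{and}\quad\mathbb E\Big(\sum c_v\zeta_v\Big)^2\le\sum c_v^2$$

for all real coefficients $c_v$. We have $\xi_v^2=1-p_v+(1-2p_v)p_v^{-1/2}\xi_v$ and $\sum p_v^{-2}=o(n^2)$. Expanding with this identity, we obtain

$$\frac1n\sum\xi_v(X)^2\to1\quad\text{and}\quad\frac1n\sum\zeta_v^2\to1\quad\text{in }L^2(\mu\otimes\mu).\tag{4.6}$$

Choose a countable dense set $B\subset(0,\infty)$ containing $e^{-s}$, and realize the starting points for all $n$ on one probability space. Every subsequence has a further subsequence along which, for almost every sequence of starting points, the limits in Eq. (4.6) and in Lemma 4 hold in $L^2(\mu)$ with respect to $Y$, for all $b\in B$. It suffices to prove the convergence for such a sequence, which we now fix.

Let $\Xi=n^{-1/2}\sum\zeta_v$. It is tight, since $\mathbb E_Y\Xi^2\le n^{-1}\sum\xi_v(X)^2$. As $|\zeta_v|\le1/p_v=o(\sqrt n)$, a Taylor expansion and Eq. (4.6) give

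$$\log K_{b/\sqrt n}=b\,\Xi-b^2/2+o(1)\quad\text{in probability}.$$

By Eq. (4.4), $K_{b/\sqrt n}$ is bounded in $L^2$. By Lemma 4 its mean tends to 1, because $\mathbb E_Yh_t=1$. Any weak limit $N$ of $\Xi$ therefore satisfies $\mathbb Ee^{bN}=e^{b^2/2}$ for all $b\in B$, so it is standard normal.

Take $b=e^{-s}$. Lemma 4 and uniform integrability give

$$d_X(t)=\tfrac12\mathbb E_Y|h_t-1|\to\tfrac12\mathbb E\big|e^{bN-b^2/2}-1\big|=2\Phi(b/2)-1.\qquad∎$$

### 4.3. Convergence Theorem from the Worst Start

In this subsection $\mu$ is a k-DPP, and $\kappa\ge2$ is a number such that

$$\|L\|\le\kappa\,\lambda_{\min}(L_Y)\quad\text{for every $k$-set }Y.\tag{4.7}$$

Rescale $L$ so that $L_Y\succeq I$ and $\|L\|\le\kappa$. We write $A\lesssim B$ for $A\le\kappa^CB$, where $C$ denotes an absolute constant that may change from line to line.

In Lemmas 5–7 we assume that $k\le n/4$ and $n\ge\kappa^{C_0}$, with $C_0$ a large absolute constant. We have $1\le w_T(y)\le\kappa$ for $|T|<k$. So $\mu_S(y)$ and $Q_S(x,y)$, for $y\ne x$, are both $\lesssim1/n$ and $\gtrsim1/n$.

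We first measure how one particle affects the moves of another. Consider two $(k-1)$-sets $S=T+u$ and $S'=T+v$, and put $\pi=\mu_S$ and $\pi'=\mu_{S'}$. Define a number $\omega$ and a probability $q$ on $V\setminus(S\cup S')$ by

$$\omega\,q(y)=\mu(S+y)\,Q_{T+y}(u,v).$$

By reversibility, both are symmetric in $S$ and $S'$. Write $q=(1+e)\pi=(1+e')\pi'$. Thus $e(v)=e'(u)=-1$, and we set $e(u)=e'(v)=0$. Put

$$r(x,y)=G_T(x,y)^2+1/n .$$

For fixed $S$ and a quantity $F\ge0$ depending on $(u,v)$, let $\mathsf A[F]=\frac1n\sum_{u\in S,\,v\notin S}F$. Since $\omega\lesssim m(S)/n$, we have

$$\sum_{S'}\omega F\lesssim m(S)\,\mathsf A[F].\tag{4.8}$$

Below, $\pi(f)$ is the mean of $f$ under $\pi$, and $f_\pm$ are the positive and negative parts of $f$.

**Lemma 5.** *For both samplers and every $y\notin S$:*

*(a) $r\lesssim1$ and $\pi(r(u,\cdot)+r(v,\cdot))\lesssim1/n$. Also $\mathsf A[r(v,y)]\lesssim k/n$ and $\mathsf A[r(u,y)]\lesssim1$.*

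*(b) $e_-(y)+e'_+(y)\lesssim r(v,y)$ and $e_+(y)+e'_-(y)\lesssim r(u,y)$. If $y\ne v$, then $1+e(y)\gtrsim1$.*

*(c) $\mathsf A[e(y)^2]\lesssim\eta$.*

*Proof.* Each row of $G_T$ has Euclidean norm at most $\kappa$, which gives the first three bounds in (a). For the fourth, the block inverse formula gives $G_{S-u}(u,y)=w_{S-u}(u)\,(L_S^{-1}L_{S,y})_u$. Moreover, $|L_S^{-1}L_{S,y}|^2\le L_{y,S}L_S^{-1}L_{S,y}\le\kappa$.

Let $c$ be the expression for $Q_{T+y}(u,v)$ with $w_T$ in place of $w_{T+y}$. It does not depend on $y$. For $y\ne v$, Eq. (2.1) gives

$$-\kappa^Cr(v,y)\le\frac{Q_{T+y}(u,v)}c-1\le\kappa^C\min\{r(u,y),\delta(v)\}.\tag{4.9}$$

Here $\delta(v)=1/n$ for Gibbs, and $\delta(v)=1/n+1-w_T(v)/\ell$ for Metropolis. Indeed, in both cases the ratio is at least $w_{T+y}(v)/w_T(v)$. For Gibbs, the normalizing sum decreases by a relative amount $\lesssim1/n$. For Metropolis, the ratio is at most $w_T(u)/w_{T+y}(u)$ and also at most $\ell/w_T(v)$.

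Extend the ratio by 0 at $y=v$. Then Eq. (4.9) still holds, since $r(v,v)\ge1$. By (a), the $\pi$-mean of the ratio is within $\kappa^C/n$ of 1. Dividing the ratio by this mean yields $1+e$, so $e(y)$ also satisfies the bounds in Eq. (4.9). Together with symmetry and $Q\gtrsim1/n$, this proves (b).

Finally, $e(y)^2\lesssim r(v,y)+r(u,y)\delta(v)$, and $\frac1n\sum_v\delta(v)\le\eta$ by Eq. (3.1). This proves (c). ∎

Fix a starting set $X_0$, and let $h$ be the density of the chain with respect to $\mu$ at time $t>0$. For each $S$ define

$$g=\pi(h(S+\cdot)),\qquad R(y)=h(S+y)/g,\qquad a=R-1,\qquad\chi=\pi(a^2).$$

Primes denote the same quantities for $S'$. We follow the Fisher information

$$J(t)=\sum_Sm(S)\,g\,\chi .$$

Relative entropy is at most the $\chi^2$ divergence, so Lemma 1(b) gives $\operatorname{Ent}_\mu h\le J$. Lemma 3 gives a decay rate close to 1 for the entropy. For $J$ we obtain a rate close to 2.

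**Lemma 6.** *We have $\dfrac{dJ}{dt}\le-(2-\kappa^C\sqrt\eta)\,J$.*

*Proof.* Differentiation gives

$$\frac{dJ}{dt}=\sum_{S,\,y\notin S}\mu(S+y)\,(2a(y)-\chi)\,\mathcal Gh(S+y).$$

The moves of $y$ contribute $2\sum_Sm(S)\,g\,\pi(a(Q_S-I)a)$, which is at most $-2\alpha J$ by Lemma 3. By reversibility, the moves of the other particles contribute

$$\Delta=-\sum_{\{S,S'\}}\omega\,(g\beta+g'\beta'),\qquad\beta=q\big(R\,[2(a-a')-\chi+\chi']\big),$$

where $\beta'$ is defined symmetrically. Since $1-\alpha\le\sqrt\eta$, it suffices to show that $\Delta\lesssim\sqrt\eta\,J$.

*Preliminary bounds.* Let $Z=q(R)$ and $Z'=q(R')$. Then $Z\lesssim1$ and $Z-1=\pi(eR)=\pi(ea)$. The Cauchy–Schwarz inequality gives

$$(Z-1)^2\le\pi(Re^2),\qquad (Z-1)^2\lesssim\frac1n\,\pi(|e|a^2).\tag{4.10}$$

Put $D(y)=r(v,y)+(Z-1)^2+|Z-1|\,r(u,y)$. The first bound in Eq. (4.10) and Lemma 5(c) give $\mathsf A[(Z-1)^2]\lesssim\eta$. By Lemma 5(a) and Cauchy–Schwarz, $\mathsf A[D(y)]\lesssim\sqrt\eta$ for every $y$. Using Eq. (4.8) and the second bound in Eq. (4.10), we obtain

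$$\sum_{S,S'}\omega g\,\pi(Da^2)\lesssim\sqrt\eta\,J,\qquad\sum_{S,S'}\omega g\,(Z-1)^2\lesssim\frac Jn,\qquad\pi(D)\lesssim\frac{1+\chi}n.\tag{4.11}$$

Put also $\Lambda=g\,a(v)^2+g'a'(u)^2$. Then Eq. (4.8) and $\pi\gtrsim1/n$ give

$$\sum_{S,S'}\omega\,(\Lambda+g\chi)\lesssim kJ.\tag{4.12}$$

*Completing the square.* Let $\tilde\beta=\beta-2(Z-Z')$. With $(f,f')=(R,R')$, the expression

$$2q(f^2)-2q(ff')-Z\pi(f^2)+Z\pi'(f'^2)$$

equals $\beta$. With $(f,f')=(a,a')$, it equals $\tilde\beta$. Since $2q(ff')\le Z\pi'(f'^2)+Z^{-1}q((1+e')f^2)$, it follows that

$$-\beta\le\pi(\psi R^2),\qquad-\tilde\beta\le\pi(\psi a^2).$$

Here, with $\Pi=(1+e)(1+e')$,

$$\psi=Z+\frac\Pi Z-2(1+e)=-e+e'(1+e)+\frac{(Z-1)(Z-\Pi)}Z .$$

If $\pi(v)R(v)\le\frac12$, then Lemma 5(b) gives first $Z\gtrsim1$ and then $\psi\lesssim D$. If $\pi(v)R(v)>\frac12$, the first formula for $\psi$ gives

$$-\beta\lesssim\max R\lesssim n\lesssim\pi(v)R(v)^2\le\pi(DR^2).$$

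We have therefore shown that

$$-\beta\lesssim\pi(DR^2)\ \text{ always},\qquad-\tilde\beta\lesssim\pi(Da^2)\ \text{ if }\pi(v)R(v)\le\tfrac12.\tag{4.13}$$

*Regular pairs.* Call $\{S,S'\}$ regular if $|a(v)|\le\frac12$ and $|a'(u)|\le\frac12$. For every pair we have $S+v=S'+u$, and hence

$$g\,(1+a(v))=g'\,(1+a'(u)).\tag{4.14}$$

For a regular pair, this gives $\frac13\le g/g'\le3$ and $(g-g')^2\le4\min\{g,g'\}\Lambda$. The second bound in Eq. (4.13) applies to both $S$ and $S'$, because $n\ge\kappa^{C_0}$. Write

$$g\beta+g'\beta'=g\tilde\beta+g'\tilde\beta'+2(g-g')(Z-Z').$$

By Eq. (4.11), the first two terms contribute $\lesssim\sqrt\eta\,J$ to $\Delta$. By Cauchy–Schwarz and Eqs. (4.11) and (4.12), the last one contributes $\lesssim\sqrt{kJ\cdot J/n}\le\sqrt\eta\,J$.

*Other pairs.* For these, $\max\{g,g'\}\le12\Lambda$. To see this, suppose that $g'\ge g$. If $|a'(u)|>\frac12$, then $g'\le4\Lambda$. Otherwise $|a(v)|>\frac12$, and Eq. (4.14) gives $g'\le2g(1+|a(v)|)\le12\,g\,a(v)^2$.

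Using $R^2\le2+2a^2$ in Eq. (4.13), and then the last bound in Eq. (4.11), we get

$$-g\beta\lesssim g\,\pi(Da^2)+\frac{\Lambda+g\chi}n .$$

By Eqs. (4.11) and (4.12), these pairs contribute $\lesssim(\sqrt\eta+k/n)J\lesssim\sqrt\eta\,J$. ∎

At time 0 the Fisher information is of order $kn$, which is too large by a factor $k$. The next lemma removes that factor.

**Lemma 7.** *There is a time $t_0\le1$ such that $J(t_0)\lesssim n$.*

*Proof.* Let $\nu$ be the law of the chain at time $t_0$. Let $\tau$ be a transposition $(x\ y)$ that preserves the set $X_0$. If the chain has rates $c(X,X')$, then its image under $\tau$ starts from $X_0$ and has rates $c^\tau(X,X')=c(\tau X,\tau X')$. We claim that

$$\Gamma=\max_{\tau,X}\sum_{X'}\frac{(c-c^\tau)^2}{c^\tau}(X,X')\lesssim1 .$$

Since $c/c^\tau\lesssim1$, it suffices to bound $\sum|c-c^\tau|$. There are at most $2n$ moves from or to $x$ or $y$, each of rate $\lesssim1/n$. The other rates agree unless $X$ contains exactly one of the two items, say $X=S+x$. In that case their total difference is $\lesssim\mathsf A[|e(x)|+|e(y)|]\lesssim1$ by Lemma 5. This proves the claim.

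The square of the path density for $c$, divided by the path density for $c^\tau$, equals the path density for the rates $c^2/c^\tau$ multiplied by $\exp\int\sum(c-c^\tau)^2/c^\tau\,dt$. Choose $t_0=1/(2+2\Gamma)\gtrsim1$. Data processing then gives

$$\sum_X\frac{\nu(X)^2}{\nu(\tau X)}\le e^{\Gamma t_0}\le2.\tag{4.15}$$

Each update moves its particle outside $X_0$ with conditional probability $\gtrsim1$. Considering the particles updated exactly once, we see that $|X_0\setminus X|$ dominates a binomial variable of mean $\gtrsim k$. So there is $N\gtrsim k$ such that $\nu(|X_0\setminus X|<N)\lesssim1/k$.

Since $\mu_S\gtrsim1/n$, the definition of $J$ gives

$$J(t_0)\lesssim n\sum_X\sum_{x\in X}\frac{\nu(X)^2}{\sum_{y\notin X-x}\nu(X-x+y)}.$$

Each fraction is at most $\nu(X)$, so the sets with $|X_0\setminus X|<N$ contribute $\lesssim1$ to the double sum.

For the other sets, restrict the denominator to $y\in X_0\setminus X$ if $x\in X_0$, and to $y\notin X_0\cup X$ if $x\notin X_0$. This leaves at least $N$ terms in the first case and at least $n/2$ in the second. For each remaining term, $(x\ y)$ preserves $X_0$. Now apply $(\sum_{i\le j}z_i)^{-1}\le j^{-2}\sum_{i\le j}z_i^{-1}$ and Eq. (4.15). The contribution of these sets is at most $2k^2/N^2+8\lesssim1$. ∎

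**Theorem 3.** *There is an absolute constant $C$ such that, under Eq. (4.7), both samplers satisfy*

$$d(t)^2\le\kappa^Cn\exp\big(-(2-\kappa^C\sqrt\eta)\,t\big).$$

*Proof.* For $C$ large enough, the bound is trivial if $t\le1$, if $k>n/4$ or if $n<\kappa^{C_0}$. Otherwise, Pinsker's inequality gives $2d_{X_0}(t)^2\le J(t)$, and Lemmas 6 and 7 apply. ∎

If $\kappa$ is bounded, then $p_v\ge k/(\kappa n)$, because one exchange changes $\mu$ by a factor of at most $\kappa$. Theorems 1–3 therefore give cutoff at $\log\min\{k,\sqrt n\}$ for the Gibbs sampler of every such kernel, throughout the range $1\ll k\ll n/\log n$.

### 4.4. Application to Large Graphs

**Corollary 1.** *Let $L=\mathcal L^\dagger$ on a sequence of connected graphs. Let $k\to\infty$ and $t_*=\log\min\{k,\sqrt n\}$.*

*(i) If $k\le\sqrt n$, the Gibbs sampler has cutoff at $t_*$.*

*(ii) If the graphs are vertex-transitive and $k\ll n/\log n$, the Gibbs sampler has cutoff from typical starts at $t_*$.*

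*(iii) Assume that $\log k\gg\log\log n$ and that one of the following holds.*

- *The graphs are vertex-transitive, $\lambda_2\ge n^{-o(1)}$, and $k\le n^{1-\gamma}$ for a fixed $\gamma>0$.*
- *The graphs are Erdős–Rényi graphs with $np\gg\log n$, and $k\ll n/\log n$. In this case the conclusion holds with high probability.*

*Then the Metropolis sampler has cutoff at $t_*$. For every fixed $\epsilon\in(0,1)$, the number of steps that the lazy Metropolis chain needs to reach distance $\epsilon$ from the worst start is*

$$\tau_\epsilon=(2+o(1))\,k\log\min\{k,\sqrt n\}.$$

*Proof.* Part (i) is Theorem 1. For the other parts, pass to subsequences along which either $k=O(\sqrt n)$ or $k\gg\sqrt n$. In (ii) we have $p_v=k/n$. So Eqs. (4.1) and (4.2) cover the first case, and Theorem 2 covers the second.

In (iii), every $k$-set has at most half of the volume, so Lemma 2 allows $\kappa=4/\lambda_2$. On a vertex-transitive graph, $n\ell=\operatorname{tr}L\ge(n-1)/2$. Hence $1-\alpha\le2k/((n-1)\lambda_2)$ and $\eta\le n^{-\gamma+o(1)}$.

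On the random graph, with high probability, all degrees are $(1+o(1))np$ and $\max_{j\ge2}|1-\lambda_j|=O((np)^{-1/2})$ (Hoffman et al., 2021). The identity $1/\lambda=2-\lambda+(1-\lambda)^2/\lambda$ and $\mathcal L_{vv}=1$ then give $L_{vv}=1+O(1/(np))$. So $\kappa=O(1)$ and $\eta=O(k/n+1/(np))$.

In both settings, $\kappa=n^{o(1)}$, $\kappa^C\sqrt\eta\to0$ and $\eta\log n\to0$, and all $p_v$ are of order $k/n$.

If $k\gg\sqrt n$, Theorem 2 gives the lower bound and Theorem 3 gives the upper bound. If $k=O(\sqrt n)$, the lower bound is Eq. (4.2). The upper bound then follows from Lemma 3, since $\log(1/\mu(X))\le k\log(\kappa n)=k^{1+o(1)}$.

Finally, if a family of continuous-time chains with unit jump rate has cutoff at times tending to infinity, then the $\frac12$-lazy discrete chains have cutoff at twice those times (Chen and Saloff-Coste, 2013). This gives $\tau_\epsilon$. ∎

## 5 Discussion and Conclusion

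Table 1 compares the available estimates for the graphs of Corollary 1(iii).

Table 1: Number of steps of the lazy Metropolis chain

| Source | Steps | Type |
|---|---|---|
| Wehbe and Wicker (2021), under their spectral condition | $O(k^2n\log n)$ | upper bound |
| Cryan et al. (2021), with the comparison in Lemma 3 | $(2+o(1))\,k\log k$ | upper bound |
| Corollary 1 | $(2+o(1))\,k\log\min\{k,\sqrt n\}$ | exact, with cutoff |

Theorem 2 also applies outside vertex sampling. Take any connected $d$-regular simple graph on $N$ vertices with $\log N\ll d\ll N$. Its uniform spanning tree is a k-DPP on $n=Nd/2$ edges with $k=N-1$, and each edge has probability at least $1/d$. So Eq. (4.3) holds. From a typical tree, the bases-exchange walk has cutoff at $\frac12(N-1)\log(Nd/2)$ steps, with the Gaussian profile in continuous time. No expansion is needed.

Three cases are not settled here. The first is the worst start for an ill-conditioned kernel when $k$ is much larger than $\sqrt n$. Under Eq. (4.3), we only place the Gibbs mixing time between $\frac12k\log n$ and $k\log k$ steps, to leading order. The second is $k$ proportional to $n$, where we expect the cutoff time to depend on the kernel. The third is the Metropolis chain when $\alpha$ stays away from 1, as on graphs where the diagonal of $\mathcal L^\dagger$ is far from constant.
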